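# The price of an unknown support in bridge estimation: a phase transition at ν = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle Bridge estimator applies the $\ell_\nu^\nu$-penalty to the relevant variables only. We ask how much of its prediction accuracy can be kept when these variables are unknown. The design is fixed and arbitrary with $p$ columns, and the errors are Gaussian with known variance. The benchmark is the oracle's risk plus its penalty at the true parameter, optimally tuned, plus $\sigma^2/n$. For every convex penalty $J$ satisfying a growth condition, we determine the worst-case inflation of this benchmark up to logarithmic factors. It is $G_J(\sqrt p)^{2/3}$, where $G_J$ measures how much faster than quadratically $J$ grows. For the Bridge the inflation is at most of order $\log^2p$ when $1\le\nu\le2$, and it is $p^{(\nu-2)/(3\nu)+o(1)}$ when $\nu>2$. A single estimator, which is not computationally efficient, attains all the upper bounds. For every $\nu>1$ there are designs on which its guarantee improves on sparsity oracle inequalities by a power of $p$.

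**AMS 2000 subject classifications:** Primary 62J07; secondary 62C20.

**Keywords and phrases:** Bridge, Collinearity, Oracle estimator, Risk inflation, Shrinkage, Variable selection.

## 1. INTRODUCTION

We observe
$$y=X\beta^*+\varepsilon,$$
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I)$. Let $S$ be the support of $\beta^*$. For a penalty $J$ and $\gamma>0$, the oracle penalized estimator is
$$\hat\beta^{oJ,\gamma}=\arg\min_{\beta_j=0,\ j\notin S}\Big\{\|y-X\beta\|^2/2n+\gamma\sum_jJ(|\beta_j|)\Big\}.\tag{1}$$
The Bridge penalty $J(t)=t^\nu$ [9] gives the oracle Bridge estimator of Kwon, Kim and Choi [13]. The cases $\nu=1$ and $\nu=2$ are the oracle Lasso and the oracle Ridge.

The aim of [13] was to keep the benefits of shrinkage, which matter most under collinearity or heavy noise, while discarding irrelevant variables. Their sparse Bridge estimator equals (1) with probability tending to one. Their theorem assumes a well-conditioned design, strong signals and $\gamma\to0$, so it does not cover the situations that motivate shrinkage. Related combinations of selection and shrinkage are studied in [12, 14, 17, 21].

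For the oracle least squares estimator, the price of not knowing $S$ is known without any design condition. It is a factor of order $\log p$, the risk inflation of Foster and George [8]; see also [4, 7]. Exponential screening [19] sharpens this to a minimax optimal sparsity oracle inequality. These bounds charge for every variable used, whereas a shrinkage estimator can use many correlated variables at almost no cost. Aggregation of linear smoothers [2, 3] does account for shrinkage. It pays the logarithm of the number of candidate supports, however, so it again charges for every variable.

In this paper we determine the risk inflation $\mathrm{RI}_J(p)$ relative to (1), up to logarithmic factors. The benchmark, defined in (2), includes the penalty at the true parameter. Put $L=\log(ep)$ and
$$G_J(x)=\sup\Big\{\frac{J(s)/s^2}{J(t)/t^2}:\ 0<t\le s,\ J(s)\le xJ(t)\Big\},\qquad x\ge1.$$
For known $\sigma$ and every convex $J$ satisfying (A2) and (A3) below, we prove
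$$c\,\{L+L^{-1/3}G_J(\sqrt p)^{2/3}\}\le \mathrm{RI}_J(p)\le C\,\{L^2+L^{2/3}G_J(\sqrt p)^{2/3}\}.$$
Hence the oracle Bridge can be matched on all designs, within a power of $\log p$, if and only if $\nu\le2$.

Section 2 defines the benchmark and the estimator. Section 3 states the general results, and Section 4 applies them to the Bridge. Section 5 lists open questions, and the Appendix contains the proofs.

## 2. ADAPTATION TO THE ORACLE PENALIZED ESTIMATOR

### 2.1 Definitions

Let $R(\hat\beta,\beta^*)=E\|X(\hat\beta-\beta^*)\|^2/n$. The benchmark is
$$B_J(\beta^*)=\frac{\sigma^2}{n}+\inf_{\gamma>0}\Big\{R(\hat\beta^{oJ,\gamma},\beta^*)+\gamma\sum_jJ(|\beta_j^*|)\Big\},\tag{2}$$
and the risk inflation is
$$\mathrm{RI}_J(p)=\sup_{n,X}\ \inf_{\hat\beta}\ \sup_{\beta^*}\frac{R(\hat\beta,\beta^*)}{B_J(\beta^*)}.$$
The infimum is over all estimators. Three comments explain (2).

- Letting $\gamma\to0$ gives $B_J(\beta^*)\le\sigma^2(1+|S|)/n$. So the benchmark is at least as demanding as the least squares one.
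- The penalty at $\beta^*$ is the usual allowance for shrinkage bias. It also appears in the risk bound of [13, Theorem 3.1].
- Without that term, the inflation is of the trivial order $p$ for every Bridge penalty with $\nu>1$ (Proposition 4.2).

Dividing $X$ and $y$ by $\sigma$, we take $\sigma=1$ from now on.

### 2.2 Construction of the estimator

For $w\in[0,\infty)^p$ define
$$K_w=\sum_jw_jX_jX_j',\qquad H_w=K_w(I+K_w)^{-1},\qquad \|b\|_w^2=\sum_jb_j^2/w_j,$$
with $0/0=0$. Thus $H_w$ is the hat matrix of a Ridge regression with one weight per variable. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1.** *There is a universal $C$ with the following property. For every $X$ and $k\in\{1,\dots,p\}$ there is a family $\mathcal V_k$ of subspaces of the column space of $X$, each of dimension at most $CkL$, with $\log|\mathcal V_k|\le CkL^2$, such that*
$$\min_{V\in\mathcal V_k}\operatorname{dist}^2(X\beta,V)\le C\|\beta\|_w^2\quad\text{whenever }\|H_w\|_F^2\le k.$$

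The lemma is an analogue of Maurey's lemma [18], with a Frobenius norm in place of a trace. The subspaces are generally not spanned by columns of $X$.

Give weight $\pi_V=2^{-k-1}/|\mathcal V_k|$ to each $V\in\mathcal V_k$. Give weight $p^{-|T|}/6$ to $\operatorname{span}\{X_j:j\in T\}$ for each $T\subset\{1,\dots,p\}$. The weights sum to at most one. Let $X\hat\beta^{ag}$ be the average of the projections $P_Vy$ with weights proportional to
$$\pi_V\exp\{-\|y-P_Vy\|^2/4-\dim V/2\}.$$
Leung and Barron [15] proved that such a mixture satisfies
$$nR(\hat\beta^{ag},\beta^*)\le\min_V\{\operatorname{dist}^2(X\beta^*,V)+\dim V+4\log(1/\pi_V)\}.\tag{3}$$
The estimator does not depend on $J$, $\gamma$ or $S$.

## 3. THEORETICAL PROPERTIES

We use the following conditions, where $\nabla J$ is the derivative of $J$.

(A1) The errors are independent Gaussian with mean zero and a known common variance, scaled to one.

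(A2) $J:[0,\infty)\to[0,\infty)$ is convex, $J(0)=0$, and $J(t)>0$ for $t>0$.

(A3) $J$ is differentiable on $(0,\infty)$, and $\nabla J(t)/t^{\Lambda-1}$ is nonincreasing for some $\Lambda\ge1$.

Nothing is assumed about $X$ or $\beta^*$, and $p>n$ is allowed. Condition (A3) permits a kink at the origin and holds for the Bridge with $\Lambda=\nu$. Conditions (A2) and (A3) give
$$J(t)\le t\nabla J(t)\le\Lambda J(t).\tag{4}$$
The function $G_J$ is nondecreasing. Splitting $[t,s]$ at an intermediate point shows that
$$1\le G_J(x)\le x,\qquad G_J(x_1x_2)\le G_J(x_1)G_J(x_2).\tag{5}$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Lambda$.

### 3.1 Structure of the oracle penalized estimator

The estimator (1) is nonlinear, and its risk has no closed form. Our first result says that a small benchmark nevertheless forces a weighted Ridge regression on $S$ to have small variance and controlled bias.

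**Theorem 3.1.** *Assume (A1)–(A3), fix $\gamma>0$, and put*
$$r=1+nR(\hat\beta^{oJ,\gamma},\beta^*)+n\gamma\sum_jJ(|\beta_j^*|).$$
*There is a nonrandom $w$ supported on $S$ with*
$$\|H_w\|_F^2\le Cr,\qquad\|\beta^*\|_w^2\le C\,G_J(\sqrt p)\,r.$$
*If $J(t)=t$, there is a $w$ with $\operatorname{tr}H_w\le r$ and $\|\beta^*\|_w^2\le r$.*

### 3.2 The risk inflation

**Theorem 3.2.** *Assume (A1). For every $X$, every $\beta^*$ and every $J$ satisfying (A2) and (A3),*
$$R(\hat\beta^{ag},\beta^*)\le C\{L^2+L^{2/3}G_J(\sqrt p)^{2/3}\}\,B_J(\beta^*).$$
*For $J(t)=t$ the factor in braces can be replaced by $L$.*

The next theorem is the main result. It shows that this dependence on the penalty is correct for each individual $J$.

**Theorem 3.3.** *Assume (A1)–(A3). For all $p\ge2$,*
$$c\{L+L^{-1/3}G_J(\sqrt p)^{2/3}\}\le\mathrm{RI}_J(p)\le C\{L^2+L^{2/3}G_J(\sqrt p)^{2/3}\}.$$
*In particular:*

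*(a) $\mathrm{RI}_J(p)=p^{\theta/3+o(1)}$, where $\theta=\lim_{x\to\infty}\log G_J(x)/\log x$.*

*(b) $\mathrm{RI}_J(p)$ grows at most like a power of $\log p$ if and only if $G_J(x)$ grows at most like a power of $\log x$.*

The limit $\theta$ exists by (5) and Fekete's lemma. The lower bound holds even for designs with $p<n$ and $\|X_j\|^2=n$. The designs that give its second term are highly collinear.

**Remark 1.** The role of $G_J$ can be explained as follows. Suppose the true coefficients have size $t$. Noise can push the fitted coefficients to a much larger size $s$ while barely changing the fitted values. A superquadratic penalty is much stiffer at $s$ than at $t$. The oracle therefore averages over the relevant variables as firmly as a heavily penalized Ridge, although its penalty at $\beta^*$ is small. This averaging cannot be imitated without knowing $S$.

## 4. EXAMPLES

The elastic net, Huber and reverse Huber penalties satisfy (A3) with $\Lambda=2$. For them $G_J\equiv1$, and the inflation lies between $cL$ and $CL^2$.

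For the Bridge, $G_J(x)=x^{(1-2/\nu)_+}$. We write $\mathrm{RI}_\nu$ and $B_\nu$ in this case.

**Theorem 4.1.** *Assume (A1) and let $p\ge2$.*

*(a) If $\nu=1$, then $cL\le\mathrm{RI}_\nu(p)\le CL$.*

*(b) If $1<\nu\le2$, then $c_{\nu,\epsilon}L^{\nu-\epsilon}\le\mathrm{RI}_\nu(p)\le CL^2$ for every $\epsilon>0$.*

*(c) If $\nu>2$, then $cL^{-1/3}p^{(\nu-2)/(3\nu)}\le\mathrm{RI}_\nu(p)\le CL^{2/3}p^{(\nu-2)/(3\nu)}$.*

So the Lasso is the only convex Bridge estimator whose inflation has the Foster–George order. The last result compares Theorem 3.2 with earlier bounds and justifies the benchmark.

**Proposition 4.2.** *Assume (A1), let $\nu>1$, and let $p$ be sufficiently large.*

*(a) There are $X$ of rank $p$ and $\beta^*$ with $nB_\nu(\beta^*)\le C$ and*
$$\min_b\{\|X(b-\beta^*)\|^2+\|b\|_0\}\ge cL^{-1/2}p^{(\nu-1)/(2\nu)}.$$

*(b) If the penalty term is deleted from (2), the risk inflation is of order $p$.*

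Since $(\nu-1)/(2\nu)>(\nu-2)_+/(3\nu)$, the sparsity oracle inequalities of [4, 19] exceed the bound of Theorem 3.2 by a power of $p$ on the design in (a).

## 5. CONCLUDING REMARK

Under (A1)–(A3), the growth of the penalty relative to $t^2$ decides whether the oracle's gain from shrinkage survives an unknown support.

Two logarithmic gaps remain for the Bridge. For $1<\nu<2$ we have only located the power of $\log p$ between $\nu$ and $2$. For $\nu>2$ the bounds differ by a factor $\log p$. Our results concern prediction, and we do not claim that $\hat\beta^{ag}$ identifies $S$. It would be useful to find design conditions under which a tractable method attains the same bounds.

## APPENDIX

Write $z=\varepsilon$ and $\mu=X\beta^*$. Let $w_A$ agree with $w$ on $A$ and vanish elsewhere. We use the standard identities
$$v'H_wv=\min_u\{\|v-u\|^2+u'K_wu\}=\|v\|^2-\min_b\{\|v-Xb\|^2+\|b\|_w^2\}.\tag{6}$$
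The first shows that $v'H_wv$ is nondecreasing and concave in $w$.

**Proof of Lemma 1.** Given $(w,\beta)$ with $\|\beta\|_w=1$, we construct a subspace that can be recovered from $X$, $k$ and a short record. The family $\mathcal V_k$ consists of all subspaces so obtained. Step 1 uses the maximal volume principle [10]. The entropy argument of Step 2 is in the spirit of multiplicative weights methods such as [11].

*Step 1: reduction to finitely many atoms.* Put $\xi_j=\sqrt{w_j}X_j$ and $\alpha_j=\beta_j/\sqrt{w_j}$. Then $X\beta=\sum\alpha_j\xi_j$ and $\|\alpha\|=1$. The eigenvalues $\kappa_i$ of $K_w$ satisfy $\sum\min(\kappa_i,1)^2\le4k$.

Let $\Gamma_T$ be the Gram matrix of $(\xi_j)_{j\in T}$, and choose $T$ to maximize $2^{-|T|}\det\Gamma_T$. Let $V_0=\operatorname{span}\{X_j:j\in T\}$, and let $P_0$ project onto $V_0^\perp$. Comparing with $T\cup\{j\}$ gives $\|P_0\xi_j\|^2\le2$. Comparing with $T\setminus\{j\}$ gives $(\Gamma_T^{-1})_{jj}\le1/2$. So at least half the eigenvalues of $\Gamma_T$ are at least one, and $|T|\le8k$.

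Discard the indices with $\|P_0\xi_j\|^2<1/p$. They contribute a vector of norm at most one to $P_0X\beta$. Let $\Xi$ have the remaining vectors $P_0\xi_j$ as columns. Let $\Pi$ project onto the eigenvectors of $\Xi'\Xi$ with eigenvalue at least one. Since $\Xi\Xi'\preceq P_0K_wP_0$,
$$\operatorname{rank}\Pi\le4k,\qquad\|\Xi(I-\Pi)\Xi'\|_F\le2\sqrt k,\qquad\|\Xi\|_F^2\le2p.\tag{7}$$

For each remaining $j$, choose $\rho_j$ between one and four times $\Pi_{jj}+k\alpha_j^2+1/p$, so that the length of $x_j=P_0\xi_j/\sqrt{\rho_j}$ is a power of two. Then
$$1/p\le\rho_j\le12p,\qquad\sum\rho_j\le24k,\qquad 1/(12p^2)\le\|x_j\|^2\le2p.$$
Let $f_j\in[-1,1]$ be a multiple of $1/p$ within $1/p$ of $\alpha_j\sqrt{k/\rho_j}$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_j\rho_jf_jx_j-\sqrt kP_0X\beta\Big\|\le\sqrt k+\sqrt{48k/p}\le8\sqrt k.\tag{8}$$

An *atom* $a$ consists of an index $j$ with $P_0X_j\ne0$, one of the permitted lengths, and a permitted value $f_a$. Its vector $x_a$ has that length and the direction of $P_0X_j$. Add one atom with $x_a=0$ and $f_a=0$. The set of atoms is determined by $X$ and $T$ and has at most $e^{CL}$ elements. Putting the spare mass on the last atom, we regard $\rho$ as a measure of mass $24k$ on the atoms.

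*Step 2: cuts.* We maintain a subspace $V\supset V_0$ and a compact convex set $\mathcal C\ni\rho$ of measures of mass $24k$. Initially $V=V_0$ and $\mathcal C$ contains all such measures. At each stage, $P$ projects onto $V^\perp$ and $\bar\rho$ minimizes $\mathrm{Ent}(\eta)=\sum\eta_a\log\eta_a$ over $\mathcal C$. Put
$$K(\eta)=\sum\eta_aPx_ax_a'P,\qquad m(\eta)=\sum\eta_af_aPx_a,$$
and abbreviate $K=K(\rho)$ and $\bar K=K(\bar\rho)$. For a function $\phi$ on the atoms let
$$\Theta_\phi(\eta)=\sum(\eta_a-\bar\rho_a)\phi_a-\sum(\eta_a+\bar\rho_a)\phi_a^2.$$
If $\Theta_\phi(\rho)\ge1/40$, we may *cut* by $\phi$. This replaces $\mathcal C$ by $\mathcal C\cap\{\Theta_\phi\ge1/40\}$.

Csiszár's Pythagorean inequality [5] gives the first step in
$$\mathrm{Ent}(\eta)-\mathrm{Ent}(\bar\rho)\ge\sum\eta_a\log\frac{\eta_a}{\bar\rho_a}\ge\sum(\sqrt{\eta_a}-\sqrt{\bar\rho_a})^2\ge2\Theta_\phi(\eta),\qquad\eta\in\mathcal C.$$
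Each cut therefore raises $\min_{\mathcal C}\mathrm{Ent}$ by at least $1/20$. The range of $\mathrm{Ent}$ has length at most $CkL$, and $\mathcal C$ only shrinks. So there are at most $CkL$ cuts in the whole construction.

*Step 3: reducing $\Phi=\|K\|_F$.* By (7), $\Phi\le2p$. Suppose $\Phi>2^{10}\sqrt k$. Intersect $\mathcal C$ with $\{\|K(\eta)\|_F\le\bar\Phi\}$, where $\bar\Phi\in[\Phi,2\Phi)$ is a power of two. Then cut, for as long as possible, by functions $g/4$ with
$$g_a=\min\{1,(x_b'Px_a)^2/u\}.$$
Here $b$ is an atom and $u\in[1/(24p^2),4p^3]$ is a power of two. We claim that afterwards
$$\operatorname{tr}(K\bar K)\ge\Phi^2/64.\tag{9}$$

Let $M=\Xi'P\Xi$, with columns $M_i$. Since $K=P\Xi\Xi'P$, we have $\|M\|_F=\Phi$. By (7),
$$\|(I-\Pi)M\|_F^2=\operatorname{tr}\{\Xi(I-\Pi)\Xi'K\}\le2\sqrt k\,\Phi.$$
Call $i$ good if $\|(I-\Pi)M_i\|\le\|M_i\|/2$ and $\|M_i\|^2\ge1/p$. The other columns have total squared norm at most $8\sqrt k\Phi+1\le\Phi^2/2$.

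For good $i$, put $v=M_i/\|M_i\|$ and $u_i=x_i'Kx_i=\|M_i\|^2/\rho_i$. Take $g$ with $b=i$ and $u\in(u_i/2,u_i]$. The box $\prod_j[-\sqrt{\rho_j},\sqrt{\rho_j}]$ contains $\Pi v$, because $(\Pi v)_j^2\le\Pi_{jj}$. Hence $v$ is within $1/2$ of the box, and its projection onto the box has norm at least $1/2$. Thus
$$\sum\rho_ag_a\ge\sum_j\min(\rho_j,v_j^2)\ge1/4.$$
Also $\Theta_{g/4}(\rho)\ge\sum(3\rho_a-5\bar\rho_a)g_a/16$. As no cut is possible, $\sum\bar\rho_ag_a>1/16$, and so $x_i'\bar Kx_i\ge u_i/32$. Multiplying by $\rho_i$ and summing over good $i$ proves (9).

Let $F$ project onto the leading $2^{20}k$ eigenvectors of $\bar K$, or onto its range if the rank is smaller. Since $\|\bar K\|_F\le2\Phi$, the operator norm of $\bar K(I-F)$ is at most $2^{-9}\Phi/\sqrt k$. Write $K=K_1+K_2$ with $K_1=P\Xi\Pi\Xi'P$. By (7), $\operatorname{tr}K_1\le2\sqrt k\Phi$ and $\|K_2\|_F\le2\sqrt k$. Therefore
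$$\operatorname{tr}\{K\bar K(I-F)\}\le\Phi^2/256+4\sqrt k\,\Phi\le\Phi^2/128.$$
With (9), this gives $\|FKF\|_F\ge\Phi/256$. Add the range of $F$ to $V$. This multiplies $\Phi^2$ by at most $1-2^{-16}$. After at most $CL$ repetitions of Step 3 we have $\Phi\le2^{10}\sqrt k$.

*Step 4: approximating the mean.* Intersect $\mathcal C$ with $\{\|K(\eta)\|_F\le2^{10}\sqrt k\}$. Cut, for as long as possible, by the functions
$$\phi_a=f_ax_a'v_b/k,\qquad v_b=24kf_bPx_b-m(\bar\rho),$$
where $b$ is an atom. When no cut remains, draw $b$ from $\rho/(24k)$. Then $Ev_b=m(\rho)-m(\bar\rho)$ and $Ev_bv_b'\preceq48k(K+\bar K)$. Hence
$$\frac1{40}>E\,\Theta_\phi(\rho)\ge\frac{\|m(\rho)-m(\bar\rho)\|^2}{k}-\frac{48\|K+\bar K\|_F^2}{k}.$$
It follows that $\|m(\rho)-m(\bar\rho)\|^2\le Ck$. Add $m(\bar\rho)$ to $V$. By (8), $\operatorname{dist}(X\beta,V)\le C$.

The final subspace has dimension at most $CkL$. It is determined by $X$, $k$, $T$ and the list of operations performed. There are at most $CkL$ operations, each with at most $e^{CL}$ possible descriptions. So $\log|\mathcal V_k|\le CkL^2$. □

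Theorem 3.1 requires a way to pass from random weights to nonrandom ones.

**Lemma 2.** *Let $A$ be a random set containing each $j$ with $w_j>0$ with probability at least $\pi_0$.*

*(a) $\|H_w\|_F^2\le\pi_0^{-2}E\|H_{w_A}\|_F^2$. Moreover, $\|H_{v+\tilde v}\|_F\le\|H_v\|_F+\|H_{\tilde v}\|_F$ for all weights $v,\tilde v$.*

*(b) If $\pi_0=1/2$ and $z\sim N(0,I)$, then $\operatorname{tr}H_w\le C\,E\,z'H_{w_A}z$ with $C$ universal. Here $A$ may depend on $z$.*

*Proof.* (a) For $0\le v\le w$ let $M_v=(I+K_w)^{-1/2}K_v(I+K_w)^{-1/2}$. It has the same eigenvalues as $K_v^{1/2}(I+K_w)^{-1}K_v^{1/2}\preceq H_v$. So $\|M_v\|_F\le\|H_v\|_F$. Since $EM_{w_A}\succeq\pi_0H_w$, Jensen's inequality gives the first claim. For the second, take $w=v+\tilde v$ and use $H_w=M_v+M_{\tilde v}$.

(b) We subsample by the ridge leverage scores $\ell_j=w_jX_j'(I+K_w)^{-1}X_j$ [1]. Their sum is $d=\operatorname{tr}H_w$, and indices with $\ell_j=0$ can be ignored. Independently of $(z,A)$, put each $j$ in $T$ independently with probability $\ell_j$. Set $v_j=w_j1\{j\in T\}/\ell_j$. By concavity,
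$$E\,z'H_{v_A}z\le E\,z'H_{w_A}z.$$

We have $E(K_v\mid j\in T)\preceq K_w+(w_j/\ell_j)X_jX_j'$. Convexity of the matrix inverse and the Sherman–Morrison formula give
$$E\{v_jX_j'(I+K_v)^{-1}X_j\mid j\in T\}\ge1/2.$$
Since $\operatorname{tr}H_{v_A}\ge\sum_{j\in A}v_jX_j'(I+K_v)^{-1}X_j$, independence gives $E\operatorname{tr}H_{v_A}\ge d/4$.

Let $t=(e^{16}-1)/2$. For fixed $T$ and $U\subset T$,
$$E\exp(-t\,z'H_{v_U}z)=\det(I+2tH_{v_U})^{-1/2}\le\exp(-8\operatorname{tr}H_{v_U}).$$
Summing over the $2^{|T|}$ subsets and using Jensen's inequality,
$$E\max_{U\subset T}\{8\operatorname{tr}H_{v_U}-t\,z'H_{v_U}z\}\le|T|\log2.$$
Take $U=A\cap T$ and average over $T$. This gives $2d-t\,E\,z'H_{v_A}z\le d\log2$, which proves (b). □

**Proof of Theorem 3.1.** Put $\Psi=n\gamma J$ and $\beta=\beta^*$. Let $\hat b$ be the minimizer in (1) of smallest norm, and put $e=X\hat b-\mu$. Comparing the objective at $\hat b$ and $\beta$ gives
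$$\|e\|^2/2+\sum\Psi(|\hat b_j|)\le z'e+\sum\Psi(|\beta_j|).\tag{10}$$
The vector $e$ lies in the column space of $X$, so $Ez'e\le\sqrt{pr}$. Hence
$$E\sum\Psi(|\hat b_j|)\le2\sqrt p\,r.\tag{11}$$
Let $S_1=\{j\in S:\Pr(|\hat b_j|<|\beta_j|)\ge1/2\}$ and $S_2=S\setminus S_1$.

*Weights on $S_1$.* Put $w_j=|\beta_j|/\nabla\Psi(|\beta_j|)$. By (4), $\sum_{S_1}\beta_j^2/w_j\le\Lambda r$. Let $A=\{j\in S_1:|\hat b_j|<|\beta_j|\}$. For $j\in A$, the optimality conditions give $|X_j'(z-e)|\le\nabla\Psi(|\beta_j|)$. Taking $u=z-e$ in (6),
$$z'H_{w_A}z\le\|e\|^2+\Lambda\sum\Psi(|\beta_j|).$$
Lemma 2(b) yields $\|H_{w_{S_1}}\|_F^2\le\operatorname{tr}H_{w_{S_1}}\le Cr$.

For the Lasso, use these weights on all of $S$. The last display then holds with $A=S$ and $\Lambda=1$. Taking expectations proves the final assertion of the theorem.

*The Jacobian of the fit.* The map $y\mapsto X\hat b$ is a proximal map. It is nonexpansive, and it is the gradient of the convex function
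$$f(y)=\max_{\operatorname{supp}b\subset S}\Big\{y'Xb-\|Xb\|^2/2-\sum\Psi(|b_j|)\Big\}.$$
Its Jacobian $D$ exists almost everywhere and is positive semidefinite. Stein's identity gives $ED=E(ez')$, and Bessel's inequality gives $\|ED\|_F^2\le E\|e\|^2\le r$.

Put $\hat w_j=|\hat b_j|/\{\Lambda\nabla\Psi(|\hat b_j|)\}$ if $\hat b_j\neq0$, and $\hat w_j=0$ otherwise. By (A3), for $t>0$ and small $|u|$,
$$\Psi(t+u)\le\Psi(t)+u\nabla\Psi(t)+\Lambda\nabla\Psi(t)u^2/(2t).$$
Let $h$ be supported where $\hat b\ne0$, and insert $\hat b+\delta h$ in the definition of $f(y+\delta v)$. The terms linear in $\delta h$ cancel by optimality. For small $\delta$ we obtain
$$f(y+\delta v)\ge f(y)+\delta v'X\hat b+\frac{\delta^2}2\{2v'Xh-\|Xh\|^2-\|h\|_{\hat w}^2\}.$$
Let $\delta\to0$ and maximize over $h$. By (6), $D\succeq H_{\hat w}$ almost surely.

*Weights on $S_2$.* Put $u_j=4E\Psi(|\hat b_j|)$, which is at least $\Psi(|\beta_j|)$. By Markov's inequality, the event
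$$\mathcal E_j=\{|\hat b_j|\ge|\beta_j|,\ \Psi(|\hat b_j|)\le u_j\}$$
has probability at least $1/4$. Define $w_j$ by
$$\beta_j^2/w_j=\Lambda^2\,\Psi(|\beta_j|)\,G_J\big(u_j/\Psi(|\beta_j|)\big).$$
By (4) and the definition of $G_J$, we have $\hat w_j\ge w_j$ on $\mathcal E_j$. By (5) and (11),
$$\sum_{S_2}\beta_j^2/w_j\le\Lambda^2G_J(\sqrt p)\sum_{S_2}\{\Psi(|\beta_j|)+u_j/\sqrt p\}\le9\Lambda^2G_J(\sqrt p)\,r.$$

Take two independent copies of $y$, with Jacobians $D_1$ and $D_2$. Let $A$ be the set of $j\in S_2$ for which $\mathcal E_j$ occurs in both copies. Then $\Pr(j\in A)\ge1/16$, and $H_{w_A}\preceq D_i$ for $i=1,2$. Consequently
$$E\|H_{w_A}\|_F^2\le E\operatorname{tr}(D_1D_2)=\|ED\|_F^2\le r.$$
Lemma 2(a) gives $\|H_{w_{S_2}}\|_F^2\le256r$. Its second claim combines the bounds on $S_1$ and $S_2$. □

**Proof of Theorem 3.2.** By (3) and Lemma 1, for every $w$,
$$nR(\hat\beta^{ag},\beta^*)\le C\{\|\beta^*\|_w^2+L^2(1+\|H_w\|_F^2)\}.$$
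Apply this to $tw$, with $w$ from Theorem 3.1 and $t\ge1$. Since $\|H_{tw}\|_F\le t\|H_w\|_F$, the right side is at most $Cr\{G_J(\sqrt p)/t+L^2t^2\}$. Take $t=\max[1,\{G_J(\sqrt p)/L^2\}^{1/3}]$, and then take the infimum over $\gamma$.

For the Lasso we use determinantal sampling, as in [6]. Draw $T$ with probability proportional to $\det\Gamma_T$, where $\Gamma_T$ is as in Lemma 1. The identity $\sum_Tt^{|T|}\det\Gamma_T=\det(I+tK_w)$ gives $E|T|=\operatorname{tr}H_w$. Applying the identity with $\mu$ as an additional vector gives
$$E\operatorname{dist}^2(\mu,\operatorname{span}\{X_j:j\in T\})=\mu'(I+K_w)^{-1}\mu\le\|\beta^*\|_w^2.$$
By (3) and the last part of Theorem 3.1, $nR(\hat\beta^{ag},\beta^*)\le CLr$. □

The lower bounds need designs on which the oracle has bounded risk. We check this by constructing an exact solution for nearby data.

**Lemma 3.** *Let $b$ be supported on $S$. Suppose $X_j'u$ is a subgradient of $\Psi(|\cdot|)$ at $b_j$ for every $j\in S$. Then*
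$$\|X\hat b-\mu\|\le\|z-u\|+2\|Xb-\mu\|.$$

*Proof.* The vector $b$ solves (1) for the response $Xb+u$. By nonexpansiveness, $\|X\hat b-Xb\|\le\|\mu+z-Xb-u\|$. □

We also use the following consequence of Fano's inequality. Suppose $M\ge16$ mean vectors have pairwise squared distances in $[\Delta^2,2\Delta^2]$, with $\Delta^2\le(\log M)/4$. Then every estimator has mean squared error at least $\Delta^2/8$ at one of them.

In the designs below, all vectors $\mathbf e$ and $\mathbf f$ with distinct labels are orthonormal. The number $W$ may be taken arbitrarily large. We repeat columns to reach exactly $p$ of them, and we add zero rows and adjust $W$ to obtain $\|X_j\|^2=n>p$.

**Proof of Theorem 3.3.** The upper bound is Theorem 3.2.

For the term $L$, take an orthogonal design and one nonzero coefficient, so that $nB_J\le2$. If $p\ge16$, apply Fano's inequality with $\|\mu\|^2=(\log p)/4$. For smaller $p$, use that the minimax risk for one normal mean is one.

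*The design.* Put $\tau=\sqrt{6L}$. Choose $0<t_0\le s$ with
$$x=J(s)/J(t_0)\le\sqrt p,\qquad g=xt_0^2/s^2\ge G_J(\sqrt p)/2.$$
We may assume $p\ge8$ and $g\ge\max(2\Lambda,8\tau)$, since otherwise the second term of the lower bound is at most a constant. Let
$$N=\lfloor\{g/(8\tau)\}^{2/3}\rfloor,\qquad m=\lfloor p/(2N)\rfloor,\qquad q=Nm.$$
Then $1\le N\le p^{1/3}$ and $p/4\le q\le p/2$. Choose $\gamma$ so that $\Psi=n\gamma J$ satisfies $\Psi(t_0)=1/q$, and put
$$a=\frac{\Psi(s)}{8\tau s},\qquad h=\frac1{mt_0}.$$
Direct calculation gives
$$as\sqrt q\le1,\qquad\kappa:=\frac{sh}{at_0}=\frac{8\tau N}{g}\le N^{-1/2},\qquad h\le a.\tag{12}$$
By (4), $\nabla\Psi(s)\ge\Psi(s)/s\ge g\nabla\Psi(t_0)/\Lambda$. Hence
$$\nabla\Psi(s)\ge8\tau a,\qquad\nabla\Psi(s)\ge2\nabla\Psi(t_0).\tag{13}$$

The columns are
$$X_{v,i,l}=W\mathbf e_0+h\,\mathbf e_{v,l}+a\,\mathbf f_{v,i},\qquad 1\le v\le N,\quad 1\le i\le m,\quad l\in\{0,1\}.$$
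For $\omega\in\{0,1\}^N$, let $\beta^\omega$ equal $t_0$ on the columns $(v,i,\omega_v)$ and zero elsewhere. Its total penalty is $q\Psi(t_0)=1$, and
$$X\beta^\omega=Wqt_0\mathbf e_0+\sum_v\mathbf e_{v,\omega_v}+at_0\sum_{v,i}\mathbf f_{v,i}.$$
Only the middle sum depends on $\omega$. Under the uniform prior it gives $N$ independent two-point problems with separation $\sqrt2$. So every estimator has $nR\ge cN$ at some $\beta^\omega$. It remains to prove that the oracle has $E\|e\|^2\le C$ for each $\omega$.

*A nearby exact solution.* Let $z_0$, $z_v$ and $z_{vi}$ be the coordinates of $z$ along $\mathbf e_0$, $\mathbf e_{v,\omega_v}$ and $\mathbf f_{v,i}$. Let $\mathcal E$ be the event that all $|z_v|$, $v\ge1$, and all $|z_{vi}|$ are at most $\tau$. Then $\Pr(\mathcal E^c)\le2/p^2$. By (10), $E\|e\|^4\le Cp^2$. Thus $\mathcal E^c$ contributes at most $C$ to $E\|e\|^2$.

Define
$$\varphi(u)=\arg\min_b\{\Psi(|b|)+a^2b^2/2-ub\}.$$
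This function is odd, continuous, nondecreasing and onto. For $b>0$, we have $\varphi(u)=b$ exactly when $u=\psi(b):=\nabla\Psi(b)+a^2b$. Choose $t$ so that the numbers
$$b_{vi}=\varphi(t+hz_v+az_{vi})$$
have average $t_0$.

On $\mathcal E$ we have $|hz_v+az_{vi}|\le2a\tau$, and so $|t-\psi(t_0)|\le2a\tau$. By (13), every argument of $\varphi$ then has modulus at most $\psi(t_0)+4a\tau\le\psi(s)$. Hence $|b_{vi}|\le s$. Take $W$ so large that $|t|\le W$ on $\mathcal E$.

Put
$$u=z+(t/W-z_0)\mathbf e_0-a\sum b_{vi}\mathbf f_{v,i}.$$
Then $X_{v,i,\omega_v}'u=t+hz_v+az_{vi}-a^2b_{vi}$, which is a subgradient of $\Psi(|\cdot|)$ at $b_{vi}$. Let $\bar b_v$ be the average of $b_{vi}$ over $i$. The vector $Xb-\mu$ has no component along $\mathbf e_0$. Lemma 3 and (12) therefore give, on $\mathcal E$,
$$\|e\|\le|z_0|+6+2\Big\{\sum_v(\bar b_v/t_0-1)^2\Big\}^{1/2}.\tag{14}$$

*The group averages.* Let $\tilde\varphi$ be $\varphi$ truncated at $\pm s$, and let $\chi(t)=E\tilde\varphi(t+aZ)$ with $Z\sim N(0,1)$. Gaussian integration by parts shows that $\chi$ is Lipschitz with constant $s/a$.

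Let $\delta_v$ be the Kolmogorov distance between the empirical law of $(z_{vi})_{i\le m}$ and $N(0,1)$. The inequality $\Pr(\delta_v>u)\le2e^{-2mu^2}$ [16] gives $E\delta_v^2\le1/m$. The total variation of $\tilde\varphi$ is $2s$. So on $\mathcal E$, whatever the value of $t$,
$$|\bar b_v-\chi(t)|\le2s\delta_v+(s/a)h|z_v|.$$
The $\bar b_v$ have average $t_0$, so $\sum(\bar b_v-t_0)^2\le\sum\{\bar b_v-\chi(t)\}^2$. Therefore
$$E\,1_{\mathcal E}\sum_v(\bar b_v/t_0-1)^2\le\frac{8s^2N}{t_0^2m}+2N\kappa^2\le\frac{8xN^2}{gq}+2\le34.$$
The last step uses $N\le g\le x$ and $x^2\le4q$.

By (14), $nB_J(\beta^\omega)\le C$. Hence $\mathrm{RI}_J(p)\ge cN\ge cL^{-1/3}G_J(\sqrt p)^{2/3}$. Statements (a) and (b) follow from the two bounds. □

**Proof of Theorem 4.1.** Everything except the lower bound in (b) follows from Theorems 3.2 and 3.3. For that bound we may assume $p$ is large. The columns will be restrictions of low-degree polynomials to affine subspaces. This device is familiar from complexity theory; see, for example, [20]. Constants may depend on $\nu$ and $\epsilon$.

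Fix integers $1\le l<m$ with $\nu-\epsilon<m/l<\nu$, and put $\delta=l-m/\nu>0$. For a large integer $d$, take a prime $Q$ between $d^{2+2m/\delta}$ and twice that number. Put
$$N=Q^m,\qquad s=Q^l,\qquad\Delta^2=d^m/(4\,m!)\le Q^{\delta/2}.$$
Let $\mathcal A$ be the set of $l$-dimensional affine subspaces of $\mathbb F_Q^m$, and let $q=|\mathcal A|\le Q^{m(l+1)}$. Let $\mathcal F$ be the set of polynomials on $\mathbb F_Q^m$ of degree at most $d$. Then $\log|\mathcal F|\ge4\Delta^2$, and distinct members differ on at least half of the points.

For each $A\in\mathcal A$ and each distinct restriction $f|_A$ with $f\in\mathcal F$, include the column
$$\frac1q\Big\{W\mathbf e_0+\frac{\Delta\sqrt N}{s}\sum_{v\in A}\mathbf e_{v,f(v)}\Big\}.$$
The logarithm of the number of columns is at most $Cd^l\log d$. Let $\beta^f$ be the indicator of the $q$ columns that agree with $f$. Then
$$X\beta^f=W\mathbf e_0+\Delta N^{-1/2}\sum_v\mathbf e_{v,f(v)}.$$
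By Fano's inequality, every estimator has $nR\ge\Delta^2/8$ at some $\beta^f$.

Let $M$ be the $N\times q$ incidence matrix of points and subspaces. Every point lies in $qs/N$ subspaces, and all pairs of points lie in equally many. So $MM'=\lambda I+\tilde\lambda\mathbf 1\mathbf 1'$ with $\lambda\le qs/N$. If $h\perp\mathbf 1$, then $Mh\perp\mathbf 1$, and hence $\|Mh\|^2\le(qs/N)\|h\|^2$. Thus any $b$ on the support of $\beta^f$ with $\sum b_A=q$ satisfies
$$\|Xb-X\beta^f\|^2\le(\Delta^2/s)\max_A(b_A-1)^2.\tag{15}$$

Take $\Psi(t)=t^\nu/(\nu q)$, so that the penalty at $\beta^f$ is $1/\nu$. Put
$$\zeta_A=\frac{\Delta\sqrt N}{s}\sum_{v\in A}z'\mathbf e_{v,f(v)}\sim N(0,\Delta^2N/s),\qquad\zeta^*=\max_A|\zeta_A|.$$
Let $\varphi(u)=\operatorname{sign}(u)|u|^{1/(\nu-1)}$ and $b_A=\varphi(t+\zeta_A)$, with $t$ chosen so that $\sum b_A=q$. Then $|t-1|\le\zeta^*$ and $|b_A|\le(1+2\zeta^*)^{1/(\nu-1)}$.

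Lemma 3 applies with $u=z+(t/W-z_0)\mathbf e_0$. For large $W$, (15) and the moment bound for Gaussian maxima give
$$E\|e\|^2\le C+C\frac{\Delta^2}{s}\Big(\frac{\Delta^2N\log q}{s}\Big)^{1/(\nu-1)}=C+C(\Delta^2Q^{-\delta})^{\nu/(\nu-1)}(\log q)^{1/(\nu-1)}\le C.$$
So the inflation is at least $cd^m$. With $p$ columns we can take $d\ge c(L/\log L)^{1/l}$. Since $m/l>\nu-\epsilon$, the bound follows. □

**Proof of Proposition 4.2.** (a) Use the construction of Theorem 3.3 with $N=1$, $h=0$, $q=p$, $t_0=1$ and $s=p^{1/(2\nu)}$. The $p$ columns are $W\mathbf e_0+a\mathbf f_i$, and $\beta^*=\mathbf 1$. For large $p$, both $as\sqrt q\le1$ and (13) hold. The last term of (14) is absent, so $nB_\nu\le C$.

Let $b$ have $k$ nonzero entries. If $k>p/16$, the claimed bound is clear. If $\sum b_i<p/2$, it follows because $W$ is large. Otherwise
$$\|b-\mathbf 1\|\ge p/(2\sqrt k)-\sqrt p\ge p/(4\sqrt k).$$
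Then
$$\|X(b-\beta^*)\|^2+k\ge\frac{a^2p^2}{16k}+k\ge\frac{ap}2=\frac{p^{(\nu-1)/(2\nu)}}{16\tau}.$$

(b) Least squares gives the upper bound $p$. For the lower bound, take the columns $W\mathbf e_0+\mathbf e_{v,l}$ with $v\le N=\lfloor p/2\rfloor$ and $l\in\{0,1\}$. Let $\beta^\omega$ be the indicator of the columns $(v,\omega_v)$. As before, every estimator has $nR\ge cN$ at some $\omega$.

Take $\Psi(t)=\lambda t^\nu/\nu$. With $\varphi$ as in the preceding proof, put $b_v=\varphi(t+z_v/\lambda)$, where $t$ is chosen so that $\sum b_v=N$. Then $|t-1|\le\max|z_v|/\lambda$, and so $E\|b-\mathbf 1\|^2\to0$ as $\lambda\to\infty$. Apply Lemma 3 with $u=z+(\lambda t/W-z_0)\mathbf e_0$. Taking first $\lambda$ and then $W$ large gives $E\|e\|^2\le2$. □
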